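# The Price of Forgetting in Submodular Maximization with Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Deletion-robust summaries are commonly motivated by the right to be forgotten. However, they only keep deleted elements out of the answer, and those elements may still decide what the answer is. We study *unlearning*: after up to $r$ deletions, the answer must be distributed as if the deleted elements had never been present. For submodular maximization with $d$ knapsack constraints, we prove that unlearning has a sharp approximation threshold that does not depend on $d$. The threshold is $2-\sqrt2$ for monotone objectives and $1/2$ for non-monotone objectives. Let $k$ bound the size of a feasible set. Every ratio below the threshold is achieved, with exact unlearning, by a summary of $\tilde O(k)\cdot r^{O(d)}$ elements, and every constant ratio needs $r^{\Omega(d)}$ elements. For one knapsack the optimal size is $\tilde\Theta(kr)$. Every ratio above the threshold needs $2^{\Omega(\min\{k,r\})}$ elements, even with unit costs, unlimited computation and approximate unlearning.

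## Introduction

Many selection tasks, such as summarizing a dataset or choosing seed users in a network, ask for a set that maximizes a submodular function within several budgets. When the elements are personal records, their owners may later withdraw them. Deletion-robust algorithms prepare for this by keeping a small summary that still contains a good solution after $r$ deletions. For $d$ knapsack constraints, Cui, Han, and Huang (2024) obtained summaries of size $\tilde O(k+r)$ with ratio $1/(6.82+2.63d)-\epsilon$, and ratio $1/(2+2d)-\epsilon$ for monotone objectives.

Their work has two motivations: honoring the right to be forgotten, and avoiding a rerun on the remaining data. Deletion-robustness meets these goals only in part. A deleted record may have caused similar records to be discarded, and their absence remains visible in every later answer. A rerun leaves no such trace. It is therefore natural to ask when a small summary can reproduce a rerun, and how good its answer can be.

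### Contribution

We answer this question for every fixed $d$. Let $\alpha^*=2-\sqrt2\approx0.586$ for monotone objectives and $\alpha^*=1/2$ for non-monotone objectives.

- Every ratio below $\alpha^*$ is achievable with exact unlearning and summary size $\tilde O(k)\cdot r^{O(d)}$ (Theorem 1). The whole summary forgets the deleted elements, and no budget is exceeded.
- Every ratio above $\alpha^*$ needs exponential size (Theorems 4 and 5). Above $2-\sqrt2$, the optimal size is $\binom{k+r}{k}^{\Theta(1)}$ for $k\le r$.
- The exponent $\Theta(d)$ is necessary for every constant ratio (Theorem 3). For $d=1$, the optimal size below the threshold is $\tilde\Theta(kr)$ (Theorems 2 and 3).

These results separate unlearning from deletion-robustness in three ways.

| Goal | Deletion-robust size | Unlearning size |
|---|---|---|
| Small constant ratio, $d=1$ | $\tilde O(k+r)$ | $\tilde\Theta(kr)$ |
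| Ratio $0.49$, $d$ knapsacks | $k(r+1)$ | degree $\Theta(d)$ in $r$ |
| Ratio $0.6$, monotone, unit costs | $\tilde O(kr)$ | exponential |

Our results concern summary size. The algorithms are offline and take exponential time.

## Related Work

We review the two closest lines of work.

### Algorithms for Knapsack-Constrained and Deletion-Robust Maximization

Kulik, Shachnai, and Tamir (2013) handle a fixed number of knapsacks offline by treating a few valuable elements separately, as we do. For one knapsack and a monotone objective, Hajiaghayi, Mittal, and Monemizadeh (2026) reach the optimal single-pass ratio $1/2-\epsilon$.

Deletion-robust summaries of size $\tilde O(k+r)$ are known for cardinality constraints (Kazemi, Zadimoghaddam, and Karbasi 2018), matroids (Dütting et al. 2022) and knapsacks (Avdiukhin et al. 2019; Cui, Han, and Huang 2024). Larger summaries give better ratios. Following Mirzasoleiman, Karbasi, and Krause (2017), one can store $r+1$ successive disjoint optimal solutions. One of them survives, which gives ratio $1/2$ for every $d$. Feldman et al. (2023) obtain $2/3-\epsilon$ with size $\tilde O(kr)$ for monotone objectives under a cardinality constraint.

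The constant $2-\sqrt2$ has appeared for cardinality constraints in two other models. Mirrokni and Zadimoghaddam (2015) achieve it with randomized composable core-sets, and our Lemma 7 is a continuous counterpart of their calculation. Huang et al. (2022) prove it as a streaming hardness bound, and Lemma 9 starts from a smooth relative of their red, blue and purple instance.

### Algorithms for Machine Unlearning

Unlearning was formalized by Cao and Yang (2015) and Ginart et al. (2019). Splitting the data so that a deletion affects only one part is due to Bourtoule et al. (2021). Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study the memory needed for unlearning in classification. Jayraj, Sahoo, and Mittal (2026) maintain exact summaries for a fixed data-selection rule under a deletion budget. We know of no published result on the best ratio for submodular maximization with unlearning.

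## Problem Statement

**Definition 1 (Submodular Function).** A function $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is submodular if, for $u\notin S$, the marginal gain $f(u\mid S)=f(S+u)-f(S)$ does not increase as $S$ grows.

We assume $f(\emptyset)=0$. Each element has a distinct identifier, used to break ties, and a cost vector $c(u)\in[1,B]^d$. A set $S$ is *feasible* if $c(S)\le B\mathbf 1$. Feasible sets have at most $k$ elements, and $O$ denotes an optimal one. For $R\subseteq\mathcal N$, the instance $\mathcal N\setminus R$ is obtained by restricting $f$ and $c$.

Fix $r\ge1$. A *scheme* has three randomized procedures.

- Summarize$(\mathcal N,\rho)$ builds a summary that can absorb $\rho\le r$ deletions.
- Forget$(Z,u)$ updates the summary $Z$, with access only to the stored elements and the deleted element $u$.
- Answer$(Z)$ returns a feasible set of stored, undeleted elements.

The scheme has *ratio* $\alpha$ if, after any fixed admissible sequence of deletions, the expected value of its answer is at least $\alpha$ times the current optimum. Its *size* is the expected number of stored elements on the worst instance.

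**Definition 2 (Unlearning).** A scheme is *exact* if Forget(Summarize$(\mathcal N,\rho),u$) has the same distribution as Summarize$(\mathcal N-u,\rho-1)$ for all $u\in\mathcal N$ and $1\le\rho\le r$. It is *$\delta$-unlearning* if, whenever $|R|=r$, its answer after deleting $R$ from Summarize$(\mathcal N,r)$ is within total variation distance $\delta$ of the *fresh answer* Answer(Summarize$(\mathcal N\setminus R,0)$).

Our algorithms are exact. Our lower bounds assume only $\delta$-unlearning, and allow arbitrary side information in the summary. We use two known facts.

**Fact 1** (Buchbinder et al. 2014). *If $g$ is nonnegative and submodular, and a random set $A$ contains each element with probability at most $\epsilon$, then $\mathbb E\,g(A)\ge(1-\epsilon)g(\emptyset)$.*

**Fact 2** (Frankl 1982). *Suppose $|Y_i|\le h$, $|R_i|\le r$ and $Y_i\cap R_i=\emptyset$ for $i\in[m]$, and $Y_i\cap R_j\ne\emptyset$ for $i<j$. Then $m\le\binom{h+r}{h}$.*

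## Algorithms

One deletion can change every later choice of a greedy algorithm. We control this in two ways. Small elements are chosen from random samples, one group of which survives all deletions. Large elements, whose costs must fit together exactly, are chosen jointly from the whole ground set. There are few such choices, so we can store all their possible outcomes.

### Algorithm Design

Let $1/\epsilon\ge10$ be an integer, and let $h=d/\epsilon$.

**Plans.** A *plan* receives two sets $N,X$ and makes a finite sequence of *picks*. A *sampled pick* chooses an element of $X$. A *global pick* chooses a subset of $N$ with at most $h$ elements. The earlier outcomes determine the kind of the next pick, which candidates are eligible, and a strict order on them. These tests and comparisons may consult only the candidates and the earlier outcomes. The pick returns the first eligible candidate, or nothing if there is none.

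We run a fixed finite family of plans separately. The *transcript* $\Pi(N,X)$ lists all their outcomes. An element *challenges* the transcript if it is eligible at some sampled pick and either strictly precedes the outcome or the pick returned nothing. An element is *involved* if it is a sampled outcome or a challenger.

**Labels.** Put $\ell=\lceil\log_2(r+1)\rceil$, $t=\ell/\epsilon$ and $p=1/((r+1)t)$. A *label* is a random $(\rho+1)\times t$ binary matrix with at most one nonzero row. Each such matrix with $j\ge1$ ones has probability $p^j(1-p)^{t-j}$. These probabilities sum to at most $(\rho+1)tp\le1$, and the zero matrix takes the rest. Each row then consists of independent Bernoulli$(p)$ entries, and removing a fixed row leaves a label for $\rho-1$.

> **Algorithm 1: Summarize$(\mathcal N,\rho)$**
> 1. Draw independent labels $\xi_u$, and let $X_{j,i}=\{u:\xi_u(j,i)=1\}$.
> 2. For all $j,i$ and $|R|\le\rho$, let $\Pi^R_{j,i}=\Pi(\mathcal N\setminus R,X_{j,i})$.
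> 3. Let $W^R_j$ be the set of $u\in\mathcal N$ involved in $\Pi^R_{j,i}$ for at least $\ell$ values of $i$.
> 4. Let $E$ contain all elements of these transcripts and of the sets $W_j^R$. Let $K_{j,i}$ contain the sampled outcomes of $\Pi^R_{j,i}$ over all $R$.
> 5. Return $Z=(\rho,E,(K_{j,i}))$ and discard the labels.

> **Algorithm 2: Forget$(Z,u)$**
> 1. Draw a label conditioned as follows: entry $(j,i)$ is $1$ if $u\in K_{j,i}$, and is $0$ if $u$ challenges some $\Pi^R_{j,i}$.
> 2. Discard the row in which this label is nonzero, or the last row if the label is zero.
> 3. On the remaining rows, perform Lines 4–5 of Algorithm 1 with capacity $\rho-1$, transcripts $\Pi^{R+u}_{j,i}$ and sets $W^{R+u}_j-u$, for $|R|\le\rho-1$.

Answer$(Z)$ returns the best feasible set formed from $W_1^\emptyset$ and the elements of $\Pi^\emptyset_{1,1},\dots,\Pi^\emptyset_{1,t}$. Its distribution does not depend on $\rho$.

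**The plans for knapsack constraints.** Put
$$\kappa=\epsilon2^{-h-2},\qquad\eta=\kappa/d,\qquad\theta=\kappa\eta^d/3,\qquad T=\lfloor\sqrt2/\epsilon\rfloor-1 .$$
Let $\mathcal B$ consist of the zero vector and the vectors in $[1,B]^d$ whose entries are powers of $1+\kappa$. Given $b\in\mathcal B$, an element is *small* if $c(u)\le b$, and *large* otherwise.

For small $u$, put $\hat c(u)=(c_z(u)/b_z)_{z\in[d]}$. Its *mass* is $\mu(u)=\min\{1,\|\hat c(u)\|_\infty/\theta\}$. Its *type* $\tau(u)$ is $\hat c(u)/\mu(u)$ with entries rounded up to multiples of $\eta\theta$. Thus
$$\hat c(u)\le\mu(u)\tau(u)\le\hat c(u)+\eta\|\hat c(u)\|_\infty\mathbf 1.\tag{1}$$
A type is *light* if $\|\tau\|_\infty=\theta$. There are at most $\eta^{-d}$ light types, and elements of all other types have mass $1$.

For a collection $A$ of disjoint sets, called *items*, let $A(\epsilon)$ be the union of the items that remain when each is kept independently with probability $\epsilon$. Put
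$$w_A(Y)=\mathbb E\big[f(Y\cup A(\epsilon))-f(A(\epsilon))\big].$$

Algorithm 3 is a discrete form of continuous greedy (Calinescu et al. 2011). As in Alaluf et al. (2022), low inclusion probabilities take care of non-monotonicity. There is one plan for every choice of its parameters.

> **Algorithm 3: A plan**
>
> *Parameters:* $b\in\mathcal B$; a quota $q_\tau\in\{0,\dots,\lceil d/\theta\rceil\}$ for each type; a subset of $[hT/\epsilon]$ for each phase.
>
> Start with an empty list $D$ and run $1/\epsilon$ phases. In each phase, let $L_0$ be the entries of $D$ at the positions given for that phase, set $A=\emptyset$, and run $T$ rounds of the following steps.
> 1. *Global pick.* Maximize $w_A(Y)$ over sets $Y$ of at most $h$ large elements outside $D$ with $c(L_0\cup Y)+b\le B\mathbf 1$. Add the item $Y$ to $A$, and append its elements to $D$ in identifier order.
> 2. *Sampled picks.* For each type $\tau$, repeat until the mass picked for $\tau$ in this round is at least $q_\tau$, or a pick returns nothing: maximize $w_A(u)/\mu(u)$ over elements $u$ of type $\tau$ that are in no item of $A$ and have $w_A(u)>0$, and add the item $\{u\}$ to $A$.

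### Theoretical Analysis

We first prove exactness and bound the size. These arguments apply to any family of plans.

**Lemma 1.** *Let $\Pi=\Pi(N,X)$.*

*(a) $\Pi(N,X')=\Pi$ if and only if $X'$ contains all sampled outcomes of $\Pi$ and no challenger.*

*(b) An element $u$ is involved in $\Pi$ if and only if it is a sampled outcome of $\Pi(N,X+u)$.*

*(c) Shrinking $N$ and $X$ leaves $\Pi$ unchanged, provided they retain its global and sampled outcomes, respectively.*

*(d) For fixed $X$, a plan with at most $m$ global picks has at most $(r+1)^{hm}$ outcome sequences on the inputs $(N\setminus R,X)$ with $|R|\le r$.*

*Proof.* Given the earlier outcomes, a pick is unchanged exactly when its outcome is still available and no better eligible candidate has appeared. Induction on the picks gives (a) and (c). It also gives (b), since an added challenger wins the first pick of a plan that it challenges.

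For (d), fix the outcomes before a global pick. List its possible outcomes $Y_1,Y_2,\dots$ in order, treating "nothing" as an empty set placed last. Let $R_i$ produce $Y_i$. Then $R_i$ avoids $Y_i$ and meets all earlier sets. By Fact 2, there are at most $\binom{h+r}{h}\le(r+1)^h$ outcomes. For fixed $X$, the global outcomes determine all others. ∎

Although the labels are discarded, Forget can redraw the one it needs with the correct conditional distribution.

**Lemma 2.** *Algorithm 2 can be executed from $Z$ and $u$, and the scheme is exact.*

*Proof.* By Lemma 1(c), $\Pi^R_{j,i}=\Pi(E\setminus R,K_{j,i})$. Hence all transcripts, and all sets $W^R_j\subseteq E$, can be recomputed from $Z$. Conversely, the transcripts determine $Z$ for a given $\mathcal N$.

By Lemma 1(a), fixing the transcripts places a separate condition on each element's label. The condition on $\xi_u$ is the one in Line 1 of Algorithm 2. Since the labels are independent, the redrawn label and $\xi_u$ have the same joint distribution with $Z$. We may therefore assume that Algorithm 2 uses $\xi_u$.

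The discarded row is then independent of all other labels, and $u$ lies in no remaining sample. So the remaining samples are distributed as in Summarize$(\mathcal N-u,\rho-1)$. Line 3 computes exactly the summary that Algorithm 1 builds from them. ∎

This proof also shows that every outcome of Forget is a possible output of Algorithm 1 on $\mathcal N-u$. It thus suffices to analyze Algorithm 1.

The next proof uses the sampling identity behind Gärtner and Welzl (2001); see also Kumar et al. (2015). The threshold $\ell$ saves a factor of about $r$.

**Lemma 3.** *Suppose that, for every $X$, the transcripts $\Pi(\mathcal N\setminus R,X)$ with $|R|\le r$ together contain at most $s$ elements. Then $\mathbb E\big[|E|+\sum_{j,i}|K_{j,i}|\big]=O(sr\log(2r)/\epsilon^2)$.*

*Proof.* The transcripts and the sets $K_{j,i}$ contribute at most $2(r+1)ts$. Let $K(X)$ be the set of sampled outcomes over all $|R|\le\rho$. For a sample $X$ of rate $p$, put $\pi_u=\Pr[u\in K(X+u)]$. Then $p\pi_u=\Pr[u\in K(X)]$, so $\sum_u\pi_u\le s/p$.

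The samples in a row are independent. By Lemma 1(b), the probability that $u$ lies in some $W_j^R$ is at most
$$\min\Big\{1,(r+1)\tbinom t\ell\pi_u^\ell\Big\}\le\min\{1,(2e\pi_u/\epsilon)^\ell\}\le2e\pi_u/\epsilon .$$
Summing over $u$ completes the proof. ∎

We turn to the ratio. Order $O$ arbitrarily, and let $a(o)$ be the marginal gain of $o$ over its predecessors. Optimality gives $a(o)\ge f(o\mid O-o)\ge0$. Moreover $a(O)=f(O)$, and $f(Y)\ge a(Y)$ for all $Y\subseteq O$. The next lemma leaves only $O(d/\epsilon)$ elements whose costs must be treated exactly.

**Lemma 4.** *For each $O'\subseteq O$ there are disjoint $L,S\subseteq O'$ and $b\in\mathcal B$ such that $L$ consists of at most $h$ large elements and*
$$a(L\cup S)\ge(1-2\epsilon)a(O'),\qquad c(L)+b\le B\mathbf1,\qquad c(S)\le(1-2\kappa)b.$$

*Proof.* If $|O'|\le h$, take $L=O'$ and $b=0$. Otherwise let $L$ be the $h$ elements with the largest $a(o)$, and let $b=c(O'\setminus L)$. The polytope
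$$\Big\{x\in[0,1]^{O'\setminus L}:\sum_o x_oc(o)\le(1-\epsilon)b\Big\}$$
contains $(1-\epsilon)\mathbf1$. A vertex maximizing $\sum_o a(o)x_o$ has at most $d$ fractional coordinates. Let $S$ be its set of coordinates equal to $1$. Then $a(S)\ge(1-\epsilon)a(O'\setminus L)-(d/h)a(O')$, which gives the first inequality.

While some $o\in L$ has $c(o)\le b$, move it to $S$ and add $c(o)$ to $b$. This preserves $b-c(S)$ and $c(L)+b$, and at most doubles $b$. At the end, $c(S)\le(1-\epsilon2^{-h})b=(1-4\kappa)b$. Finally, round the entries of $b$ down to powers of $1+\kappa$. ∎

We now single out one transcript, one plan and one phase.

- **The transcript.** An element outside $W_1^\emptyset$ is involved in fewer than $\epsilon t$ of the transcripts $\Pi^\emptyset_{1,i}$. So in one of them, say $\Pi$, the involved elements of $O\setminus W_1^\emptyset$ have total weight at most $\epsilon f(O)$. Remove them from $O$ to obtain $O'$, and apply Lemma 4.
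- **The plan.** Let $Q$ be the elements of $S$ not involved in $\Pi$, and $Q_\tau$ those of type $\tau$. Take the plan with this $b$, with $q_\tau=\lceil\mu(Q_\tau)\rceil$, and with $L_0=L\cap D$ at the start of every phase. The quotas are admissible because $\sum_{o\in S}\|\hat c(o)\|_\infty\le d$.
- **The phase.** In some phase, the elements of $L$ that enter $D$ have total weight at most $\epsilon f(O)$. Fix this phase. Let $L_1$ be the elements of $L$ still outside $D$ at its end, and put $P=L_0\cup(S\setminus Q)$.

All of $P$ is available to Answer, and
$$f(P\cup Q\cup L_1)\ge(1-4\epsilon)f(O).\tag2$$
Let $A_i$ be the collection of items after round $i$. Let $\Lambda$ be the value of the answer, and put
$$G_i=\mathbb Ef(A_i(\epsilon)),\qquad H_i=\mathbb Ef(P\cup A_i(\epsilon)),\qquad V=(1-5\epsilon)f(O).$$

**Lemma 5.** *$G_i-G_{i-1}\ge\epsilon(V-H_i)$ for all $i\in[T]$.*

*Proof.* Adding an item $Y$ to $A$ increases $\mathbb Ef(A(\epsilon))$ by $\epsilon w_A(Y)$. The sets $L_1$ and $Q$ avoid all items of the phase, so the $w$-values of $L_1$ and of the elements of $Q$ can only decrease. Since $L_1$ is eligible at the global pick, that pick has $w$-value at least $w_{A_i}(L_1)$.

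Fix a type $\tau$. No element of $Q_\tau$ is a challenger. If a pick for $\tau$ returns nothing, then $w_{A_i}(o)\le0$ for all $o\in Q_\tau$. Otherwise the picks have total mass at least $\mu(Q_\tau)$, and each has density at least $\max\{0,w_{A_i}(o)/\mu(o)\}$ for every $o\in Q_\tau$. In both cases their $w$-values sum to at least $\sum_{o\in Q_\tau}w_{A_i}(o)$. By submodularity,
$$\frac{G_i-G_{i-1}}\epsilon\ge w_{A_i}(L_1)+\sum_{o\in Q}w_{A_i}(o)\ge\mathbb Ef\big(P\cup Q\cup L_1\cup A_i(\epsilon)\big)-H_i .$$
Fact 1 and (2) finish the proof. ∎

A phase collects about $\sqrt2$ times more than the budget allows. However, any $1/\epsilon$ of its rounds can be turned into a feasible set.

**Lemma 6.** *We have $G_{1/\epsilon}\le\Lambda$. Also, $H_0+\sum_{i\in I}(H_i-H_{i-1})\le\Lambda$ for every $I\subseteq[T]$ with $|I|\le1/\epsilon$.*

*Proof.* The items are disjoint, so $J\mapsto f(P\cup\bigcup J)$ is submodular on sets $J$ of items. Let $F(x)$ be its expectation when items are included independently with probabilities $x$. Let $x$ equal $\epsilon$ on the items from rounds in $I$, and $0$ elsewhere. Submodularity gives $F(x)\ge H_0+\sum_{i\in I}(H_i-H_{i-1})$.

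Let the global items form one class, each with mass $1$, and let each type form a class. We apply pipage rounding. The function $F$ is convex along any direction that raises one coordinate and lowers another. So we can preserve the total mass of each class, without decreasing $F$, until each class has at most one fractional coordinate. We then round those coordinates, one at a time, to the better of $0$ and $1$.

The result has at most one global item and at most $|Q_\tau|$ elements of each non-light type. For a light type, its mass is at most $q_\tau+2\le\mu(Q_\tau)+3$. Together with $P$, its large elements cost at most $B\mathbf1-b$. By (1), its small elements together with those of $P$ have normalized cost at most
$$(1-2\kappa)+\eta d+3\theta\eta^{-d}=1$$
in each coordinate. (If $b=0$, there are no small elements.) The set is therefore feasible, and $F(x)\le\Lambda$. The same argument without $P$ gives $G_{1/\epsilon}\le\Lambda$. ∎

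**Lemma 7.** *We have $\Lambda\ge V/2$. If $f$ is monotone, then $\Lambda\ge(2-\sqrt2-\epsilon/2)V$.*

*Proof.* Lemma 6 gives $H_i\le\Lambda$ for $i\le1/\epsilon$. Summing Lemma 5 yields $\Lambda\ge G_{1/\epsilon}\ge V-\Lambda$.

Now let $f$ be monotone. Let $\epsilon\lambda\ge0$ be the $(1/\epsilon)$-th largest of the increments $H_j-H_{j-1}$. Applying Lemma 6 to the largest increments gives
$$H_i\le H_0+\sum_j(H_j-H_{j-1}-\epsilon\lambda)_++\epsilon\lambda i\le\Lambda-\lambda+\epsilon\lambda i .$$
Put $\omega=\epsilon T\in[\sqrt2-2\epsilon,\sqrt2-\epsilon]$. By Lemma 5 and monotonicity,
$$\omega(V-\Lambda+\lambda)-\tfrac12\lambda\omega(\omega+\epsilon)\le G_T\le H_T\le\Lambda-\lambda+\lambda\omega .$$
Since $\omega(\omega+\epsilon)\le2$, we get $\omega(V-\Lambda)\le\Lambda$. Finally, $\omega/(1+\omega)\ge2-\sqrt2-\epsilon/2$. ∎

**Theorem 1.** *For every $d$, there is an exact scheme with ratio $\alpha^*-4\epsilon$ and size*
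$$O_{d,\epsilon}\big(k\,(r+1)^{2d/\epsilon^3}\log^d(2B)\big).$$
*The ratio holds with probability one.*

*Proof.* Lemmas 2 and 7 give exactness and the ratio. There are $O_{d,\epsilon}(\log^d(2B))$ plans. The sampled outcomes of a plan have total mass $O_{d,\epsilon}(1)$, and $\|\hat c(u)\|_\infty\le\mu(u)$. They can thus be packed into $O_{d,\epsilon}(1)$ feasible sets, so there are $O_{d,\epsilon}(k)$ of them. Each plan makes $T/\epsilon$ global picks, and $hT/\epsilon\le\sqrt2d/\epsilon^3$. Now apply Lemmas 1(d) and 3. ∎

### Improved Summary Size for a Single Knapsack

When $d=1$, costs are totally ordered and global picks are unnecessary. As in Ene and Nguyen (2019), we guess a marginal gain and take the cheapest element that attains it.

**Theorem 2.** *For $d=1$, there is an exact scheme with ratio $\alpha^*-4\epsilon$ and size $O_\epsilon(kr\log(2r)\log(2B))$.*

*Proof.* Change Algorithm 3 as follows. An initial sampled pick finds the largest singleton value $M$ in $X$, with $M=0$ if $X$ is empty. There is only one phase. Each global pick is replaced by $h$ *slots*. For each round and slot, the plan either skips the slot or specifies an integer $0\le j\le h/\epsilon$. In the latter case, a sampled pick adds to $A$ the cheapest unused large element with $w_A(u)\ge j\epsilon M/h$. Lemma 3 now applies with $s=O_\epsilon(k\log(2B))$.

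Choose $\Pi,L,S,Q,b$ and the quotas as before. Let $P$ be the involved elements of $L\cup S$, and put $L_1=L\setminus P$. Then (2) holds with $3\epsilon$ in place of $4\epsilon$.

Assign one slot to each $o\in L_1$ and skip the others. Since $o$ is not involved, $w_A(o)\le f(o)\le M\le f(O)$. Skip its slot when $w_A(o)<0$, and otherwise use the largest threshold not exceeding $w_A(o)$. Then $o$ is eligible and does not challenge, so the outcome exists and costs at most $c(o)$.

In round $i$, the slots have total $w$-value at least $\sum_{o\in L_1}w_{A_i}(o)-\epsilon f(O)$. Hence Lemma 5 holds with the same $V$. In Lemma 6, make each slot a class with unit masses. Rounding keeps at most one element per slot, so the large elements, including those of $P$, cost at most $c(L)$. Lemma 7 applies unchanged. ∎

## Lower Bounds

A fresh run cannot tell which elements became useful only because others were deleted. If it uses such an element, the original summary must have stored it. All our lower bounds rest on this observation.

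**Lemma 8.** *Let a possibly random instance $\mathcal N$ contain disjoint sets $P_1,\dots,P_m$, and sets $R_1,\dots,R_m$ of one common size at most $r$. Assign identifiers uniformly at random. Suppose that, for uniform $j$, the fresh answer on $\mathcal N\setminus R_j$ meets $P_j$ with probability at least $\pi$. If the scheme is $\delta$-unlearning, its size is at least $(\pi-\delta)m$.*

*Proof.* Before assigning identifiers, add dummy elements to $\mathcal N$ and to every $R_j$ so that $|R_j|=r$. The answer after deleting $R_j$ meets $P_j$ with probability at least $\pi-\delta$. This answer lies in the original summary, which does not depend on $j$. ∎

Random identifiers also ensure that elements exchanged by a symmetry of the instance are output with equal probability.

### Summary Size Below the Threshold

**Theorem 3.** *Let $0<\alpha\le1$. Every $(\alpha/4)$-unlearning scheme with ratio $\alpha$ for monotone objectives has size*

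*(a) at least $\alpha^2kr/8$, even for $d=1$ and unit costs;*

*(b) $\Omega_{d,\alpha}(r^{c_\alpha d})$ when $k\ge d$, where $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* (a) Let $B=k$ and $g=\lfloor\alpha k/2\rfloor+1$. Take $g$ clusters of $r+1$ elements and $k-g$ clusters of one element. Let $f(S)$ count the clusters that $S$ meets. For $u$ in a big cluster, let $R_u$ be the rest of that cluster.

On $\mathcal N\setminus R_u$, the fresh answer meets at least $\alpha k-(g-1)\ge\alpha k/2$ singleton clusters in expectation. These clusters are symmetric and include $\{u\}$. So $u$ is output with probability at least $\alpha/2$. Apply Lemma 8 with $m=g(r+1)$.

(b) Put $C=\lceil10/\alpha\rceil$ and $\Delta=9C^4$. Let $n$ be the largest multiple of $2C$ with $(\Delta+1)n\le d$. By (a), we may assume that $d$ is large in terms of $\alpha$, and that $r$ is large in terms of $d$ and $\alpha$.

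There is then a $\Delta$-regular graph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt\Delta$ (Friedman 2008). By the expander mixing lemma, any two disjoint sets of at least $n/C^2$ vertices are joined by at least $n$ edges. Split the vertices into $C$ equal groups.

*The constraints.* Each element sits at a vertex and carries a positive integer mark on each incident edge. Let $f(S)=|S|$. We make a set feasible exactly when it has at most one element per vertex and its marks agree on every edge it spans.

To do so, let $B=2D+n-2$ for a sufficiently large $D$. For each vertex $v$, one knapsack charges $B-n+1$ to elements at $v$. For each oriented edge $(v,v')$, one knapsack charges $D+n\lambda$ to an element at $v$ with mark $\lambda$, and $D-n\lambda'$ to an element at $v'$ with mark $\lambda'$. This enforces $\lambda\le\lambda'$. All other costs are $1$.

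*The fresh instance.* Put $\nu=\lfloor(r/n)^{1/\Delta}\rfloor$ and $m=\lfloor\nu^{n/2}/(C^22^d)\rfloor$. A *copy* of a group has one element at each vertex of the group. Its inner edges are marked with the copy's name, and its crossing edges have marks in $[\nu]$.

The random instance $\mathcal J$ has copies named $1,\dots,m$ for each group. One uniformly chosen copy per group is *planted*. The planted copies share one uniform mark on each crossing edge. All other crossing marks are uniform and independent. The optimum is $n$.

Except with probability $(Cm)^22^d\nu^{-n}\le1/C$, no two unplanted copies of different groups agree on $n$ edges. Assume this, and consider a feasible set of unplanted elements. If it has at least $3n/C^2$ elements in some group, then a single copy supplies at least $n/C^2$ of them. Otherwise its copies could be split into two sides with at least $n/C^2$ elements each, and an edge would join different names.

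This can happen in at most one group, since two such copies would agree on $n$ edges. So the set has at most $4n/C$ elements. The fresh answer thus has at most $5n/C\le\alpha n/2$ unplanted elements in expectation. Hence, for some group $i$, it meets the planted copy with probability at least $\alpha/2$.

*The original instance.* Give group $i$ a total of $m$ independent copies, and generate the other groups as in $\mathcal J$. Replace each planted element outside group $i$ by all its variants, one for each way of marking its edges into group $i$. There are at most $n\nu^\Delta\le r$ variants.

For the $j$-th copy $P_j$ of group $i$, let $R_j$ be the variants that disagree with it. For uniform $j$, the instance $\mathcal N\setminus R_j$ is distributed as $\mathcal J$ with $P_j$ planted. Lemma 8 gives size at least $\alpha m/4=\Omega_{d,\alpha}(r^{n/(2\Delta)})$. ∎

### Summary Size Above the Threshold

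From now on $d=1$, all costs are $1$, and the ratio is $\alpha^*+\zeta\le1$ for some $\zeta>0$. Fix $\epsilon\le\zeta/12$ with $1/\epsilon$ an integer. Hidden constants depend only on $\epsilon$.

**Theorem 4.** *For non-monotone objectives and sufficiently large $\min\{k,r\}$, every $(\zeta/2)$-unlearning scheme with ratio $1/2+\zeta$ has size $2^{\Omega(\min\{k,r\})}$.*

*Proof.* Let $B$ be the largest multiple of $\epsilon^{-3}$ not exceeding $\min\{k,r\}$, and let $U$ have $n=\epsilon B$ elements. Choose $m=2^{\Omega(B)}$ sets $R_j\subseteq U$ of size $\epsilon n$ whose pairwise intersections have size at most $(\epsilon^2+\epsilon^4)n$. Random sets have this property by Hoeffding's inequality. Add elements $u_1,\dots,u_m$ and a set $Y$ of $B-1$ elements. Define
$$f(S)=\frac{|S\cap U|}{n}+\frac{|S\cap Y|}{B}+\frac1B\sum_{j:\,u_j\in S}\frac{|R_j\setminus S|}{\epsilon n}.$$
This is a nonnegative modular function plus a directed cut function, so it is submodular.

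Delete $R_j$. The $B$ elements of $Y+u_j$ are now symmetric, and the optimum is at least $2-2\epsilon$. Consider a feasible $S$ with $zn$ elements of $U$, $yB$ elements of $Y+u_j$, and $g\le B$ other elements $u_i$. Count how many of the corresponding $g$ sets $R_i$ contain a uniform point of $U$. This count has mean $\epsilon g$ and variance at most $\epsilon g+\epsilon^4g^2$. Therefore
$$f(S)\le z+y+\frac1B\Big(g(1-z)+\frac1\epsilon\sqrt{\epsilon g+\epsilon^4g^2}\Big)\le1+y+2\epsilon .$$
The fresh answer must have $\mathbb Ey\ge2\zeta-4\epsilon\ge\zeta$. By symmetry, it contains $u_j$ with probability at least $\zeta$. Apply Lemma 8. ∎

The monotone case is harder. We first build a function of the amounts $x,y,z$ of blue, red and purple elements, for which beating $2-\sqrt2$ requires red elements. We then superimpose exponentially many such instances, each of which turns a different blue element red. The logarithmic cutoff in the next proof is the smoothing idea of Vondrák (2013).

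**Lemma 9.** *There are $\gamma\in(0,\epsilon]$ and a piecewise smooth $C^1$ function $\Psi:\mathbb R^3_{\ge0}\to\mathbb R$ with $\Psi(0)=0$ and the following properties.*

*(a) All first partial derivatives are at least $\epsilon e^{-(x+y+z)}$. All second partial derivatives are at most $-\frac\epsilon2e^{-(x+y+z)}$. Both are $O(e^{-x})$ in absolute value.*

*(b) $\Psi_y\ge\Psi_x$ when $y\le1-\epsilon$, with equality when $y+z\le\gamma$.*

*(c) $\Psi(0,1-2\epsilon,\epsilon)\ge1-2\epsilon$, and $\Psi(x,y,z)\le2-\sqrt2+y+\epsilon$ when $x+y\le1$.*

*Proof.* Let $\beta=1-1/\sqrt2$, and define
$$g(x)=\begin{cases}\beta(1+\sqrt2-x),&x\le\sqrt2,\\ \beta e^{\sqrt2-x},&x>\sqrt2,\end{cases}\qquad \sigma(y)=\begin{cases}1-y,&y\le1-\epsilon,\\ \epsilon e^{(1-\epsilon-y)/\epsilon},&y>1-\epsilon,\end{cases}$$
$$D(x)=\tfrac\beta2(\sqrt2-x)_+^2,\qquad\psi(z)=(1-z/\epsilon)_+^2 .$$
These functions are $C^1$, nonnegative, nonincreasing and convex. Put
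$$\Phi(x,y,z)=1-\sigma(y)g(x)-\psi(z)D(x),\qquad\Phi^0(x,y,z)=\Phi(x+y,0,z).$$
Both vanish at the origin. Their first derivatives are nonnegative, their second derivatives are nonpositive, and all are $O(e^{-x})$.

Write $s=y+z$ and $\Gamma=\Phi-\Phi^0$. Since $g+g'=-D'$, for $y\le1-\epsilon$ we have
$$0\le\Phi_y-\Phi_x=-(1-\psi(z))D'(x)-yg'(x)=O(se^{-x}).\tag3$$
For $s\le\epsilon$, integrating (3) from $(x+y,0,z)$ to $(x,y,z)$ gives $0\le\Gamma=O(s^2e^{-x})$. The bounds on second derivatives give $|\Gamma_x|,|\Gamma_z|=O(se^{-x})$. The same bound holds for $\Gamma_y=\Gamma_x+\Phi_y-\Phi_x$.

Fix a smooth nondecreasing $\varphi_0$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a large constant $K$, put $\varphi(s)=\varphi_0(1+\ln(s/\epsilon)/K)$ and $\gamma=\epsilon e^{-K}$. Then $\varphi=0$ for $s\le\gamma$ and $\varphi=1$ for $s\ge\epsilon$. Also $s\varphi'$ and $s^2|\varphi''|$ are $O(1/K)$. Define
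$$\Psi=\Phi^0+\varphi(s)\Gamma+\epsilon\big(1-e^{-(x+y+z)}\big).$$

Each derivative of $\Phi^0+\varphi\Gamma$ is a convex combination of the same derivatives of $\Phi^0$ and $\Phi$, plus terms containing $\varphi'$ or $\varphi''$. These extra terms vanish for $s\ge\epsilon$. They are nonnegative at first order and $O(e^{-x}/K)$ at second order. A large $K$ therefore gives (a).

Part (b) follows from $\Psi_y-\Psi_x=\varphi\cdot(\Phi_y-\Phi_x)+\varphi'\Gamma$.

For (c), we have $\Phi(0,1-2\epsilon,\epsilon)=1-2\epsilon g(0)$, and $\varphi=1$ at this point. If $x+y\le1$, then both $\Phi$ and $\Phi^0$ are at most $1-(1-y)g(1)$, where $g(1)=\sqrt2-1$. ∎

Let $B$ be a large multiple of $1/\epsilon$, let $\nu\ge2^{8/\gamma}$ be an integer, and put $n=(1-\epsilon)B-1$. Let $U=[n]\times[\nu]$. An element $(i,\lambda)\in U$ is *purple* if $i\le\epsilon B$, and *red* otherwise.

Choose a code $\mathcal C\subseteq[\nu]^n$ in which any two words agree in fewer than $\gamma B/4$ positions. Greedy selection gives $|\mathcal C|\ge\nu^{\gamma B/4}2^{-B}\ge\nu^{\gamma B/8}$. The ground set is $\mathcal N=U\cup\mathcal C$, and the words are its *blue* elements. For $p\in\mathcal C$, put $U_p=\{(i,p_i):i\in[n]\}$ and $R_p=U\setminus U_p$.

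For a set $S$ with $xB$ blue, $yB$ red and $zB$ purple elements, let $f_0(S)=\Psi(x,y,z)$. Define $f_p$ in the same way, but count $p$ as red. Finally, put
$$\Delta_p=f_p-f_0,\qquad\chi_p(S)=\Big(1-\frac{4|S\cap R_p|}{\gamma B}\Big)_+^2,\qquad f=f_0+\sum_{p\in\mathcal C}\chi_p\Delta_p .$$

**Lemma 10.** *For large $B$, the function $f$ is normalized, monotone and submodular. It equals $f_p$ on subsets of $\mathcal N\setminus R_p$.*

*Proof.* Clearly $f(\emptyset)=0$. Fix $S$ and $u,v\notin S$, allowing $u=v$ when checking monotonicity. Call $p$ *active* if $\chi_p\Delta_p$ is nonzero on one of the four sets $S$, $S+u$, $S+v$, $S+u+v$.

If $p$ is active, then $|S\cap R_p|<\gamma B/4$, and Lemma 9(b) gives $|S\cap U|>\gamma B-3$. Two active words would thus agree in more than $\gamma B/2-3\ge\gamma B/4$ positions. So at most one word is active. If none is, then $f=f_0$ on the four sets, and Lemma 9(a) gives the required inequalities.

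Otherwise let $p$ be active, and write $\chi=\chi_p$ and $\Delta=\Delta_p$. Each of the four sets has at most $\gamma B/4+2$ elements of $R_p$. So it has $y\le1-\epsilon$ and $z\le1$, even when $p$ is counted as red. In particular, $\Delta\ge0$ on these sets by Lemma 9(b).

Write $\partial_uF(S)=F(S+u)-F(S)$, and let $\varrho=e^{-x}$, evaluated at $S$. By Lemma 9(a), for both $F=f_0$ and $F=f_p$,
$$\partial_uF(S)=\Omega(\varrho/B),\qquad\partial_u\partial_vF(S)\le-\Omega(\varrho/B^2).\tag4$$
On the four sets we also have $\Delta=O(\varrho/B)$, and $|\partial_u\Delta|=O(\varrho/B^2)$ if $u\ne p$. The first differences of $\chi$ are nonpositive and $O(1/B)$ in absolute value. Its second differences are $O(1/B^2)$.

For monotonicity, the product rule gives
$$\partial_uf(S)=(1-\chi(S))\,\partial_uf_0(S)+\chi(S)\,\partial_uf_p(S)+\partial_u\chi(S)\,\Delta(S+u).$$
The last term is $O(\varrho/B^2)$, so the sum is positive by (4).

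For submodularity, with $u\ne v$,
$$\begin{aligned}\partial_u\partial_vf(S)={}&(1-\chi(S))\,\partial_u\partial_vf_0(S)+\chi(S)\,\partial_u\partial_vf_p(S)\\&+\partial_u\chi(S)\,\partial_v\Delta(S+u)+\partial_v\chi(S)\,\partial_u\Delta(S+v)+\partial_u\partial_v\chi(S)\,\Delta(S+u+v).\end{aligned}$$
If $p\notin\{u,v\}$, the second line is $O(\varrho/B^3)$, so the sum is negative by (4). If $u=p$, then $\chi$ does not depend on $u$, and $\Delta(S+v)=0$. The second line then equals $\partial_v\chi(S)\,\Delta(S+u+v)\le0$. The case $v=p$ is symmetric.

Finally, suppose $S$ avoids $R_p$, so that $\chi_p(S)=1$. If $\chi_{p'}(S)\Delta_{p'}(S)\ne0$ for another word $p'$, then $p$ and $p'$ agree in more than $3\gamma B/4-1$ positions, which is impossible. Hence $f(S)=f_p(S)$. ∎

**Theorem 5.** *Let $k\le r$, with $k$ sufficiently large. For monotone objectives, every $(\zeta/2)$-unlearning scheme with ratio $2-\sqrt2+\zeta$ has size $\binom{k+r}{k}^{\Omega(1)}$. Conversely, for every $d$ and every objective, an exact scheme of size $k\binom{k+r}{k}$ achieves ratio $1$.*

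*Proof.* Let $B$ be the largest multiple of $1/\epsilon$ not exceeding $k/\lceil2^{8/\gamma}\rceil$, and put $\nu=\lfloor r/B\rfloor$. Then $|R_p|\le r$ and $\nu\ge\max\{2^{8/\gamma},2er/k\}$. In particular, $\binom{k+r}k\le\nu^k$.

By Lemma 10, the instance $\mathcal N\setminus R_p$ has $\epsilon B$ purple elements and $(1-2\epsilon)B$ symmetric red elements, one of which is $p$. By Lemma 9(c), its fresh answer satisfies
$$(2-\sqrt2+\zeta)(1-2\epsilon)\le2-\sqrt2+\mathbb Ey+\epsilon .$$
Thus $\mathbb Ey\ge\zeta-3\epsilon\ge3\zeta/4$, and $p$ is output with probability at least $3\zeta/4$. Lemma 8 gives size at least $\frac\zeta4\nu^{\gamma B/8}=\binom{k+r}{k}^{\Omega(1)}$.

For the converse, order the feasible sets by decreasing value, breaking ties by identifiers. For each $|R|\le\rho$, store the first feasible set that avoids $R$. As in Lemma 1(d), there are at most $\binom{k+r}{k}$ such sets. When $u$ is deleted, recompute from the stored elements the sets for $R+u$ with $|R|\le\rho-1$. This is exactly the summary of $\mathcal N-u$ with capacity $\rho-1$. ∎
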